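# A short proof of the coverage theorem for nearest neighbor confidence intervals for conditional quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes (2020) built a confidence interval for a conditional quantile of level $\alpha$ from the responses of the $k$ nearest neighbors of a point. He proved that its coverage probability tends to the nominal value when $k\alpha(1-\alpha)/\ln^2 k\to\infty$ and the conditional exceedance probability is nearly constant over the neighborhood. The level may tend to $0$ or $1$. We give a short, self-contained proof of this theorem in its original setting: independent copies of an absolutely continuous random vector, with a non-random distance and a non-random $k$. The proof rests on one application of the Cauchy–Schwarz inequality to Bernoulli variables. The resulting bound controls the error caused by using neighbors, and its derivative controls the error caused by using integer ranks. This yields an explicit finite-sample inequality and removes the logarithm from both the assumption and the rate.

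**Keywords:** Extreme conditional quantiles, coverage probability, nearest neighbors, order statistics.

## 1 Introduction

Conditional quantiles describe how a covariate $X\in\mathbb R^p$ acts on the distribution of a real response $Y$, in its center as well as in its tails. For $x$ in the support $\mathcal X$ of $X$ and $\alpha\in(0,1)$, write
$$S(y\mid x):=\mathbb P(Y>y\mid X=x),\qquad Q(\alpha\mid x):=\inf\{y;\ S(y\mid x)\le\alpha\}.$$
Given $n$ independent copies of $(X,Y)$ and a point $x_0\in\mathcal X$, one wants a random interval that contains $Q(\alpha\mid x_0)$ with probability close to a prescribed $\gamma\in(0,1)$. The quantile is called extreme when $\alpha=\alpha_n$ tends to $0$ or $1$.

Without a covariate, the classical solution is an interval between two order statistics, see Thompson [13] and David and Nagaraja [3]. Conditional versions at a fixed level were studied by Fan and Liu [5], through a Gaussian limit, and by Goldman and Kaplan [7], through fractional order statistics.

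Gardes [6] applies the classical interval to the $k$ nearest neighbors of $x_0$. His main theorem, recalled below as Theorem 1, bounds the coverage error and allows extreme levels. Its proof uses three lemmas. The first estimates Beta densities, locally uniformly, by Stirling's bounds. The second controls the gaps between consecutive Beta distribution functions through the largest uniform spacing and Rényi's representation. The third is a conditional probability integral transform for the reordered sample.

The closest later work known to us is that of Bugni, Canay and Kim [1, Section 4.2]. For a fixed level, they calibrate the ranks with binomial probabilities in an ideal sample drawn at $x_0$. They then transfer the coverage guarantee to the nearest neighbors, at the cost of the total variation distance between the two vectors of responses. Their main bound on this distance assumes differentiability in quadratic mean and builds on Falk, Hüsler and Reiss [4, Theorem 3.5.2]. We follow the same principle of calibration and transfer. However, the assumptions of Theorem 1 do not make that distance small (see Section 2.2), so we compare only the indicators of lying below the quantile. A comparison of non-identical Bernoulli sums with binomial variables is also used by Paul and Kuchibhotla [11], to cover a random target by order statistics.

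Our contribution is to derive all of Theorem 1 from one inequality: under a product of Bernoulli distributions, the probability of any event satisfies a Lipschitz bound in the parameters. This bound replaces the neighbors by an ideal sample. Its derivative bounds the binomial point probabilities, which is all that the calibration requires. No estimate of factorials or spacings is needed, and neither is any normal approximation such as the Berry–Esseen theorem.

The ingredients are classical. The inequality is that of Hammersley [9] and Chapman and Robbins [2] applied to an indicator, or equivalently the $\chi^2$ bound on total variation, see Tsybakov [14, Section 2.4]. Its differential form is an instance of the Cramér–Rao inequality and is familiar in reliability theory, see Moore and Shannon [10] and Grimmett [8, Section 2.5]. Bounds on the largest binomial probability are also well known, see for instance Rosenthal [12]. We prove everything that we use.

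Section 2 states the results and Section 3 comments on their scope. The proofs are in Section 4.

## 2 Coverage of the confidence interval

### 2.1 Definition and main result

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. As in [6], the law of $(X,Y)$ is absolutely continuous and a version of the conditional distribution is fixed. Let $d$ be a non-random measurable pseudo-metric on $\mathbb R^p$. Sort the pairs by increasing $d(X_i,x_0)$, breaking any ties by index, and denote the result by $(X_i^{(d,x_0)},Y_i^{(d,x_0)})$, $i=1,\dots,n$. For $k\in\{1,\dots,n\}$, let
$$Y^{(d,x_0)}_{1,k}\le\dots\le Y^{(d,x_0)}_{k,k}$$
be the first $k$ of these responses, in increasing order.

Write $F_{\rm beta}(\cdot\,;a,b)$ for the Beta distribution function with parameters $a$ and $b$, and set
$$\mathcal L_\gamma(k,\alpha):=\max\Big\{j\in\{1,\dots,k\};\ F_{\rm beta}(\alpha;k-j+1,j)\le\frac{1-\gamma}2\Big\},$$
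$$\mathcal R_\gamma(k,\alpha):=\min\Big\{j\in\{1,\dots,k\};\ F_{\rm beta}(\alpha;k-j+1,j)\ge\frac{1+\gamma}2\Big\}.$$
We say that *the ranks exist* when both sets are non-empty. The interval of [6] is then
$$\mathrm{CI}_{\gamma,\alpha}(k,d,x_0):=\Big[Y^{(d,x_0)}_{\mathcal L_\gamma(k,\alpha),k},\ Y^{(d,x_0)}_{\mathcal R_\gamma(k,\alpha),k}\Big].$$
The variation of the exceedance probability near $x_0$ is measured by
$$\omega(\alpha,h):=\sup_{d(x,x_0)\le h}\left(\frac{S[Q(\alpha\mid x_0)\mid x]}{\alpha}-1\right)^2 .$$

**Theorem 1** (Gardes [6, Theorem 1]). *Fix $\gamma\in(0,1)$ and $x_0\in\mathcal X$, with $S(\cdot\mid x_0)$ continuous and strictly decreasing. Let $k_n\to\infty$, let $\alpha_n\in(0,1)$ have a limit in $[0,1]$, and let $h_n$ satisfy $\mathbb P(d(X^{(d,x_0)}_{k_n},x_0)\le h_n)=1$. If*
$$\delta_n^2:=\frac{\ln^2(k_n)}{k_n\alpha_n(1-\alpha_n)}\to0\qquad\text{and}\qquad \eta_n^2:=\frac{k_n\alpha_n}{1-\alpha_n}\,\omega(\alpha_n,h_n)\to0,$$
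*then*
$$\mathbb P\big[\mathrm{CI}_{\gamma,\alpha_n}(k_n,d,x_0)\ni Q(\alpha_n\mid x_0)\big]=\gamma+\mathcal O(\delta_n)+\mathcal O(\eta_n)\to\gamma .$$

We deduce it from the following finite-sample statement.

**Theorem 2.** *Let $\gamma,\alpha\in(0,1)$, $x_0\in\mathcal X$, $k\in\{1,\dots,n\}$ and $h\ge0$. Define the non-negative numbers $\sigma$, $\eta$ and $\rho$ by*
$$\sigma^2:=k\alpha(1-\alpha),\qquad \eta^2:=\frac{k\alpha}{1-\alpha}\,\omega(\alpha,h),\qquad \rho:=\mathbb P\big(d(X_k^{(d,x_0)},x_0)>h\big).$$
*The ranks exist if $\sigma\ge2/(1-\gamma)$. Whenever they exist,*
$$\gamma-\eta-\rho\ \le\ \mathbb P\big[\mathrm{CI}_{\gamma,\alpha}(k,d,x_0)\ni Q(\alpha\mid x_0)\big]\ \le\ \gamma+\eta+\rho+\frac2\sigma .\tag{1}$$

In (1), the term $\eta+\rho$ accounts for the neighbors not being located at $x_0$. The term $2/\sigma$ accounts for the ranks being integers, which can only increase the coverage. Since $1/\sigma=\delta_n/\ln(k_n)$ in the notation of Theorem 1, that theorem remains true with the logarithm deleted from $\delta_n$.

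### 2.2 Discussion of the assumptions

The quantity $\omega$ involves the conditional distributions at a single threshold, and it says little about them elsewhere. For example, let $X$ be uniform on $[0,1]$ and $Y=(1+X)Z$, with $Z$ standard normal and independent of $X$. Take the usual distance, $x_0=0$, $\alpha_n=1/2$, $k_n=n$ and $h_n=1$. Then $\eta_n=0$ and Theorem 1 applies. Yet the mean square of the selected responses tends to $7/3$, while that of an ideal sample drawn at $x_0$ tends to $1$. The total variation distance between the two samples therefore tends to $1$. This is why we compare indicators and not responses.

Theorem 1 assumes that $\rho=0$. The next result, which is not needed for Theorems 1 and 2, shows why it is useful to allow $\rho>0$.

**Proposition 1.** *In the notation of Theorem 2, let $\mu:=\mathbb P(d(X,x_0)\le h)$. Then $\rho\ge(1-\mu)^n$. If $n\mu\ge2k$, then $\rho\le2/k\le1/\sigma$.*

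Thus $\rho=0$, taken literally, requires the ball of radius $h$ to carry the whole law of $X$. The shrinking Euclidean balls considered in [6, Proposition 1] cannot satisfy this exactly. Theorem 2 does apply to shrinking balls: if $n\mu\ge 2k$ and the ranks exist, the coverage error is at most $\eta+3/\sigma$.

For instance, let $d$ be Euclidean, let $k_n/n\to0$, and let the density of $X$ be at least $c>0$ near $x_0$. With $v_p$ the volume of the unit ball, the radius $h_n=(2k_n/(c\,v_p\,n))^{1/p}$ satisfies $n\mu\ge2k_n$ for large $n$.

## 3 Concluding remarks

The proof uses absolute continuity only through $\mathbb P(Y=Q(\alpha\mid x_0))=0$. It does not use the convergence of $\alpha_n$, or the continuity and strict monotonicity of $S(\cdot\mid x_0)$.

Two limitations of Theorem 1 remain. First, the upper bound in (1) approaches $\gamma$ only if $k\alpha(1-\alpha)\to\infty$, so quantiles beyond the range of the local sample are not treated. Second, the neighbors must be selected without looking at the responses. Neither theorem covers the data-driven choices of $k$ and $d$ proposed in [6] when they are computed from the same sample as the interval.

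## 4 Proofs

### 4.1 Preliminary results

Let $B_{m,t}$ denote a binomial variable with $m$ trials and success probability $t$. We first recall its link with the Beta distribution. For $1\le\ell\le m$, the derivative of $\binom m\ell t^\ell(1-t)^{m-\ell}$ in $t$ is
$$m\,\mathbb P(B_{m-1,t}=\ell-1)-m\,\mathbb P(B_{m-1,t}=\ell).$$
Summing over $\ell\ge i$ gives, for $1\le i\le m$,
$$\frac{\mathrm d}{\mathrm dt}\,\mathbb P(B_{m,t}\ge i)=m\,\mathbb P(B_{m-1,t}=i-1).\tag{2}$$
The right-hand side is the Beta density with parameters $i$ and $m-i+1$. Integrating from $0$, we get
$$F_{\rm beta}(t;i,m-i+1)=\mathbb P(B_{m,t}\ge i).\tag{3}$$

**Lemma 1.** *Let $\theta\in(0,1)$.*

*i) Let $M$ be a sum of independent Bernoulli variables with parameters $t_1,\dots,t_m\in[0,1]$. For every set $A$ of integers,*
$$\big|\mathbb P(M\in A)-\mathbb P(B_{m,\theta}\in A)\big|\le s:=\left(\sum_{i=1}^m\frac{(t_i-\theta)^2}{\theta(1-\theta)}\right)^{1/2}.$$

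*ii) For $k\ge1$ and $0\le j\le k$, one has $\mathbb P(B_{k,\theta}=j)\le[k\theta(1-\theta)]^{-1/2}$.*

**Proof** – i) We may assume $s\le1$. Write $B_{m,\theta}=\xi_1+\dots+\xi_m$ with independent Bernoulli variables $\xi_i$ of parameter $\theta$, and let
$$\Lambda:=\prod_{i=1}^m\left(1+\frac{(t_i-\theta)(\xi_i-\theta)}{\theta(1-\theta)}\right).$$
The $i$th factor equals $t_i/\theta$ if $\xi_i=1$ and $(1-t_i)/(1-\theta)$ if $\xi_i=0$. So $\Lambda$ is the likelihood ratio of the two Bernoulli products. With $I$ the indicator of $\{B_{m,\theta}\in A\}$, this gives $\mathbb E\Lambda=1$ and $\mathbb E(\Lambda I)=\mathbb P(M\in A)$. By independence,
$$\operatorname{Var}(\Lambda)=\prod_{i=1}^m\left(1+\frac{(t_i-\theta)^2}{\theta(1-\theta)}\right)-1\le \mathrm e^{s^2}-1\le2s^2 .$$
Since $\operatorname{Var}(I)\le1/4$, the Cauchy–Schwarz inequality yields
$$\big|\mathbb P(M\in A)-\mathbb P(B_{m,\theta}\in A)\big|=|\operatorname{Cov}(\Lambda,I)|\le s .$$

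ii) Apply i) with $m=k+1$ and all $t_i$ equal to $t$:
$$\big|\mathbb P(B_{k+1,t}>j)-\mathbb P(B_{k+1,\theta}>j)\big|\le|t-\theta|\left(\frac{k+1}{\theta(1-\theta)}\right)^{1/2}.$$
Divide by $|t-\theta|$ and let $t\to\theta$. By (2), the left-hand side tends to $(k+1)\,\mathbb P(B_{k,\theta}=j)$, and the claim follows. ■

### 4.2 Proofs of main results

**Proof of Theorem 2** – Put $q:=Q(\alpha\mid x_0)$, $a:=(1-\gamma)/2$ and $B:=B_{k,1-\alpha}$. By (3),
$$F_{\rm beta}(\alpha;k-j+1,j)=\mathbb P(k-B\ge k-j+1)=\mathbb P(B<j).$$
Hence $\mathcal L:=\mathcal L_\gamma(k,\alpha)$ is the largest $j\in\{1,\dots,k\}$ with $\mathbb P(B<j)\le a$, and $\mathcal R:=\mathcal R_\gamma(k,\alpha)$ is the smallest with $\mathbb P(B\ge j)\le a$. By Lemma 1 ii), each value of $B$ has probability at most $1/\sigma$. If $1/\sigma\le a$, then $j=1$ meets the first condition and $j=k$ the second, so the ranks exist.

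Whenever they exist, their definition gives
$$\mathbb P(B<\mathcal L)\le a<\mathbb P(B\le\mathcal L),\qquad \mathbb P(B\ge\mathcal R)\le a<\mathbb P(B\ge\mathcal R-1).$$
So $\mathbb P(B<\mathcal L)$ and $\mathbb P(B\ge\mathcal R)$ both lie in $[a-1/\sigma,a]$. Since $2a<1$, we have $\mathcal L<\mathcal R$ and
$$\gamma\le\mathbb P(\mathcal L\le B<\mathcal R)\le\gamma+2/\sigma.\tag{4}$$

Now let $M$ be the number of $i\le k$ with $Y_i^{(d,x_0)}\le q$. Almost surely no response equals $q$, and then the interval contains $q$ if and only if $\mathcal L\le M<\mathcal R$.

Given $X_1,\dots,X_n$, the indices of the neighbors are fixed, and the responses are independent with survival functions $S(\cdot\mid X_i)$. So $M$ is conditionally a sum of $k$ independent Bernoulli variables with parameters $t_i=1-S(q\mid X_i^{(d,x_0)})$. On the event $\{d(X_k^{(d,x_0)},x_0)\le h\}$,
$$\sum_{i=1}^k\frac{(t_i-(1-\alpha))^2}{\alpha(1-\alpha)}\le\frac{k\alpha^2\omega(\alpha,h)}{\alpha(1-\alpha)}=\eta^2,$$
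and Lemma 1 i) with $\theta=1-\alpha$ gives
$$\big|\mathbb P(\mathcal L\le M<\mathcal R\mid X_1,\dots,X_n)-\mathbb P(\mathcal L\le B<\mathcal R)\big|\le\eta .$$
On the complementary event, which has probability $\rho$, the left-hand side is at most $1$. Taking expectations and using (4) proves (1). ■

**Proof of Theorem 1** – Apply Theorem 2 with $(k,\alpha,h)=(k_n,\alpha_n,h_n)$. Then $\rho=0$, $\eta=\eta_n$ and $1/\sigma=\delta_n/\ln(k_n)\to0$. For large $n$ the ranks therefore exist, and the coverage probability differs from $\gamma$ by at most $\eta_n+2\delta_n/\ln(k_n)$. ■

**Proof of Proposition 1** – The $k$th neighbor lies outside the ball exactly when fewer than $k$ covariates lie inside it. Hence $\rho=\mathbb P(B_{n,\mu}<k)\ge(1-\mu)^n$. If $n\mu\ge2k$, Chebyshev's inequality gives
$$\rho\le\mathbb P\big(|B_{n,\mu}-n\mu|\ge n\mu/2\big)\le\frac4{n\mu}\le\frac2k .$$
Finally, $2/k\le1/\sigma$ because $\sigma\le\sqrt k/2$. ■
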